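# Exact Randomized Rank Reduction With Gaussian Accuracy for Double-Sided Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A solution of a semidefinite program (SDP) is usually reduced in rank in one of two ways. Purification preserves $k$ given constraints exactly at rank $O(\sqrt k)$, but controls nothing else. Gaussian randomization approximates every quadratic form, but in general preserves none exactly. We give one randomized procedure, polynomial in real arithmetic, that does both. At rank $O(p)$ it preserves any $p^2$ constraints with probability one, and its error is dominated in the convex order by a constant multiple of the error of Gaussian randomization with $p$ samples. More generally, it satisfies any number of double-sided constraints, with expected rank $O(p)$, whenever suitably scaled Gaussian tail bounds for them sum to $O(p^2)$. A union bound needs this sum to be less than one. As a consequence, the worst-case rank needed to preserve $m$ positive semidefinite forms to relative accuracy $\epsilon\le 1/4$ is $\Theta(\min\{\sqrt m,\ \epsilon^{-2}\ln(2+\epsilon^4m)\})$. As $\epsilon\to0$ and $m\to\infty$, we also determine the leading constants on both sides of the transition $\epsilon^4m\asymp1$.**

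***Index Terms*—Double-sided constraints, semidefinite programming (SDP) relaxation, rank reduction, Gaussian randomization, convex order, dimension reduction.**

## I. Introduction

The SDP relaxation of a quadratically constrained quadratic program (QCQP) returns a positive semidefinite matrix $X$, which must then be replaced by a matrix of low rank [1], [2]. In signal processing, that rank is the number of beams, data streams or waveforms to be transmitted.

Two families of methods are available. Exact methods move $X$ to an extreme point of the feasible set. They preserve $k$ equations at rank at most $\sqrt{2k}$ in the real case and $\sqrt k$ in the complex case [3]–[5]. They charge the same price for a loose constraint as for an equation, and they say nothing about forms that were not listed. Approximate methods average $p$ Gaussian rank-one samples. They preserve $m$ positive semidefinite forms to relative accuracy $\epsilon$ with $p=O(\epsilon^{-2}\ln m)$ [6]–[8], but they cannot enforce an equation.

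Huang and Palomar [1] showed that randomization can also be exact. They draw random signs in an eigenbasis of $X^{1/2}AX^{1/2}$. The resulting rank-one matrix reproduces $\mathrm{tr}(AX)$ with probability one and reproduces every other form on average. The same device appears in [9]. Their algorithms reach two real or three complex double-sided constraints, beyond which rank one is impossible in general. This leaves the question of whether, at higher rank, exact and approximate randomization can be the same procedure. A related question is what a double-sided constraint should cost as a function of its width.

We answer both questions, up to constant factors in the worst case.

1. *Exactness costs little.* We preserve $O(p^2)$ arbitrary equations at rank $2p$. For every convex loss, the output is as good as Gaussian randomization with $p$ samples whose error is multiplied by four (Corollary 3.3). Without a bound on the running time, the factor and the relative increase in rank both tend to one when there are $o(p^2)$ equations (Theorem 3.4).
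2. *A constraint costs its Gaussian tail bound.* In the rank bound of purification, the number of constraints can be replaced by a sum of tail bounds, at the price of a constant factor and an additive term $p$ (Theorem 3.1).
3. *The trade-off between rank and accuracy is determined.* For positive semidefinite forms and $\epsilon\le1/4$ we give matching upper and lower bounds, with leading constants in the two limiting regimes (Theorem 5.1).

The procedure again uses random signs along orthonormal directions, but the directions are now chosen adaptively. Freezing a constraint when a random walk approaches it is the idea of Lovett and Meka [10], whose summability condition goes back to Spencer [11]. Bansal [12] combined exact constraints with concentration for linear programs. Walks that trade a covariance for a mean occur in stochastic localization [13], and steps orthogonal to the gradient occur in [14]. The ingredients specific to this paper are a move on a factor and a remainder that changes all quadratic forms linearly, and a dimension count showing that the remainder ends with low rank.

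For the distances among $q$ points, the order of magnitude in item 3 is the one conjectured by Larsen and Nelson [15]. See [15], [16] for lower bounds and [16] for a bipartite upper bound. We understand that a proof of that conjecture was announced by Jain [17]. We have not compared the arguments and claim no priority for that special case. Our results concern general rank, and they do not improve the rank-one thresholds of [1].

Section II formulates the problem. Section III presents the algorithm and its guarantees, and Section IV applies them. Section V treats the optimal trade-off, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\beta=1$ or $2$ accordingly. "Hermitian" means symmetric when $\mathbb F=\mathbb R$. For Hermitian matrices, $A\bullet B=\mathrm{tr}(AB)$. We regard $\mathbb F^{n\times p}$ as a real space of dimension $\beta np$ with inner product $\langle U,V\rangle=\Re\,\mathrm{tr}(U^HV)$. The Euclidean or Frobenius norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The imaginary unit is $j$, and $x_+=\max\{x,0\}$. Complexity is measured in real arithmetic operations and eigen-decompositions.

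## II. Motivation and Problem Formulations

Consider the system

$$b_i\le A_i\bullet Y\le c_i,\quad i=1,\dots,m,\qquad Y\succeq0, \tag{1}$$

where the $A_i$ are $N\times N$ Hermitian matrices and $-\infty\le b_i\le c_i\le\infty$. Equations and one-sided constraints are included. We are given a solution $X\ne0$ of rank $n$ and seek a solution of low rank.

Purification [3]–[5] finds a solution whose rank $r$ satisfies

$$d(r):=r+\beta r(r-1)/2\le m. \tag{2}$$

Gaussian randomization of order $p$ returns

$$W=\frac1p\sum_{l=1}^pz_lz_l^H, \tag{3}$$

where the $z_l$ are independent centered Gaussian vectors with covariance $X$, circular if $\mathbb F=\mathbb C$.

For a Hermitian $A$ and $w\ge0$, put $\tilde A=X^{1/2}AX^{1/2}$ and

$$h(A,w)=\frac{w^2}{\|\tilde A\|^2+w\|\tilde A\|_2}, \tag{4}$$

with $h=\infty$ if $\tilde A=0$ or $w=\infty$. For $w>0$, the usual tail bound for $|A\bullet(W-X)|\ge w$ is $2e^{-\beta p\,h(A,w)/4}$. If $A\succeq0$, both norms of $\tilde A$ are at most $A\bullet X$, so

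$$h(A,\epsilon A\bullet X)\ge\epsilon^2/(1+\epsilon). \tag{5}$$

The *margin* of constraint $i$ is $w_i=\min\{A_i\bullet X-b_i,\ c_i-A_i\bullet X\}$, and we write $h_i=h(A_i,w_i)$.

For integrable random Hermitian matrices, $M\le_{\rm cx}M'$ means that $\mathsf E\phi(M)\le\mathsf E\phi(M')$ for every real-valued convex function $\phi$. This *convex order* compares all norms, variances and exponential moments at once, and it forces equal means. It is preserved by linear maps. If $\mathsf EM=0$ and $0\le\kappa\le\kappa'$, then $\kappa M\le_{\rm cx}\kappa'M$.

The following three problems call for exactness and accuracy together.

### A. Transmit Covariance Design

In multicasting and radar, $Y$ is the covariance of the transmitted signal and its rank is the number of waveforms. Some specifications are equations, such as fixed antenna powers or zero cross-correlation between target directions [18]. Rescaling cannot repair a violation of these. Other specifications are numerous but tolerant, such as the powers received by the users.

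### B. Trace Estimation

Random vectors $y_l$ with $\mathsf E\sum_ly_ly_l^H=I$ give the unbiased estimate $\sum_ly_l^HBy_l$ of $\mathrm{tr}\,B$ [19]. One would like the estimate to be exact on a prescribed space of matrices and to remain accurate on all others.

### C. Distance-Preserving Maps

A linear map $\Phi$ should preserve selected distances in a point set exactly and the remaining ones approximately. This is (1) with $X=I$, $Y=\Phi^H\Phi$ and rank-one matrices $A_i$.

## III. Exact Solutions of Low Rank via Randomization

### A. The Sign Walk

After a change of coordinates we have $X=I$. We maintain a solution in the form $GG^H+S$, where $G$ has $p$ columns and $S\succeq0$. For any $\Delta$ and any sign $\xi$,

$$(G+\xi\Delta)(G+\xi\Delta)^H+(S-\Delta\Delta^H)=GG^H+S+\xi(G\Delta^H+\Delta G^H). \tag{6}$$

This move changes the value of a form $A$ by exactly $2\xi\langle AG,\Delta\rangle$. Preserving a constraint is therefore one linear condition on $\Delta$. When $S$ has rank $s$, the matrices $\Delta$ with columns in its range form a space of dimension $\beta ps$. So $K$ conditions should stall the walk only when $s$ is about $K/(\beta p)$. Algorithm 1 makes this precise.

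---

**Algorithm 1** Sign walk for the double-sided system (1)

**Input:** A solution $X$ of rank $n$, the data of (1), integers $p\ge1$ and $L>n$, and $\theta\in(0,1)$.

**Output:** A solution $Y$ of (1).

1. Factor $X=TT^H$ with $T\in\mathbb F^{N\times n}$, and replace each $A_i$ by $T^HA_iT$. Set $G=0\in\mathbb F^{n\times p}$, $S=I$, $\mathcal A=\emptyset$ and $\gamma=[(1-\theta)\beta p(L-n)]^{-1/2}$.
2. Perform $L$ rounds. In each round, set $\mathcal U=\emptyset$ and repeat the following steps.
   - (a) By a fixed rule, choose $V\in\mathbb F^{n\times p}$ with $\|V\|=1$ such that $\mathrm{Range}(V)\subseteq\mathrm{Range}(S)$, $\langle A_iG,V\rangle=0$ for $i\in\mathcal A$, and $\langle U,V\rangle=0$ for $U\in\mathcal U$. If there is none, end the round.
   - (b) Let $t$ be the largest number in $[0,\gamma]$ with $t^2VV^H\preceq S$, and put $\Delta=tV$.
   - (c) If, for some $i$, one of the two numbers $A_i\bullet(GG^H+S)\pm2\langle A_iG,\Delta\rangle$ lies outside $[b_i,c_i]$, add the least such $i$ to $\mathcal A$ and return to (a).
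   - (d) Otherwise draw a fresh uniform sign $\xi$. Set $G\leftarrow G+\xi\Delta$ and $S\leftarrow S-\Delta\Delta^H$, and add $V$ to $\mathcal U$. If the rank of $S$ has dropped, end the round.
3. Return $Y=T(GG^H+S)T^H$.

---

Let $K$ denote the final size of the active set $\mathcal A$. For $\kappa\ge1$ define the *effective number of constraints*

$$\nu(p,\kappa)=\sum_{i=1}^m\min\Big\{1,\ 4\exp\Big(-\frac{\beta p\,h_i}{4\kappa^2}\Big)\Big\}. \tag{7}$$

**Theorem 3.1:** Run Algorithm 1 with $L=5n$, and let $\kappa=2/(1-\theta)$. It uses at most $5\beta n^2p$ random signs and a number of operations polynomial in $N,m,p$. Moreover:

1) Every output $Y$ satisfies (1) and $\mathrm{Range}(Y)\subseteq\mathrm{Range}(X)$, and

$$\mathrm{Rank}(Y)\le p+\frac{K}{\theta\beta p},\qquad K\le\dim\mathrm{span}\{A_1,\dots,A_m\}. \tag{8}$$

2) With $W$ as in (3),

$$Y-X\le_{\rm cx}\kappa(W-X). \tag{9}$$

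In particular, $\mathsf EY=X$, and for every Hermitian $B$ and every $w>0$,

$$\mathsf{Prob}\{|B\bullet(Y-X)|\ge w\}\le2\exp\Big(-\frac{\beta p\,h(B,w)}{4\kappa^2}\Big). \tag{10}$$

3) $\mathsf EK\le\nu(p,\kappa)$.

*Proof:* See Appendix B. ■

The algorithm never sees the matrix $B$ in (10), nor any objective function. Nevertheless, if $X$ minimizes a linear objective over (1), then every output is optimal. Indeed, the finitely many outputs are feasible and their mean is $X$. This is the argument used for Proposition 3.1 of [1].

Parts 2) and 3) rest on the following comparison. Here $W_0$ denotes (3) for the $n\times n$ identity matrix.

**Lemma 3.2:** Let $\xi_1,\dots,\xi_J$ be independent uniform signs, and let $\Delta_l\in\mathbb F^{n\times p}$ be a function of $\xi_1,\dots,\xi_{l-1}$. Suppose that, for all outcomes and all $H\in\mathbb F^{n\times p}$,

$$\sum_l\langle\Delta_l,H\rangle^2\le\frac{\tau}{\beta p}\|H\|^2. \tag{11}$$

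Put $D=\sum_{l\ne l'}\xi_l\xi_{l'}\Delta_l\Delta_{l'}^H$.

1) We have $D\le_{\rm cx}(\pi\tau/2)(W_0-I)$.

2) Consider a sequence of such systems with $n,p$ fixed, $\tau\to\tau_0$, and $\max_l\|\Delta_l\|\to0$ uniformly over the outcomes. Then, for every convex Lipschitz function $\phi$,

$$\limsup\mathsf E\phi(D)\le\mathsf E\phi(\tau_0(W_0-I)).$$

*Proof:* See Appendix A. ■

### B. Equality Constraints

Let (1) consist of $k\ge1$ equations. Then $K\le k$ always.

**Corollary 3.3:** If $k\le\beta p^2/2$, Algorithm 1 with $\theta=1/2$ and $L=5n$ preserves the $k$ equations, has output of rank at most $2p$, and satisfies (9) with $\kappa=4$. More generally, every even rank $r>2\sqrt{k/\beta}$ is achievable with $p=r/2$ and $\kappa=2/(1-4k/(\beta r^2))$.

*Proof:* Apply Theorem 3.1. For the second statement take $\theta=4k/(\beta r^2)$. ■

The rank threshold here is asymptotically $\sqrt2$ times the bound (2). Some room above (2) is necessary. To see this, let $X=I$ with $N$ even, and let $H$ be diagonal with equally many entries $1$ and $-1$. Impose the $d(N)-1$ equations that leave only the solutions $I+tH$, $|t|\le1$. Purification returns a singular solution, and every singular solution has $|H\bullet(Y-I)|=N$. The variance of $H\bullet W$ is $2N/(\beta p)$. Thus (9) would force $\kappa^2\ge\beta pN/2$.

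The factor two in $\kappa$ can be removed by letting the step size tend to zero. The next statement concerns existence only, and it applies to any system (1).

**Theorem 3.4:** Let $p\ge1$, $\theta\in(0,1)$, $\kappa_0=1/(1-\theta)$ and $k=\dim\mathrm{span}\{A_i\}$.

1) There is a random solution $Y$ of (1) with $\mathrm{Rank}(Y)\le p+k/(\theta\beta p)$ and $Y-X\le_{\rm cx}\kappa_0(W-X)$.

2) System (1) has a solution of rank at most $p+\nu(p,\kappa_0)/(\theta\beta p)$.

*Proof:* See Appendix C. ■

For $p>\sqrt k>0$, the choice $\theta=\sqrt k/p$ gives rank at most $p+\sqrt k/\beta$ and factor $(1-\sqrt k/p)^{-1}$. So $o(p^2)$ equations are asymptotically free.

This is asymptotically best possible, even without equations. If $X=I$ and an unbiased $Y$ has rank at most $r$, then $\mathsf E\|Y-I\|^2\ge N^2/r-N$. On the other hand, $\mathsf E\|W-I\|^2\le N(N+1)/p$. Hence (9) for all $N$ requires $\kappa^2\ge p/r$.

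### C. Constraints With Margins

A union bound shows that $W$ solves (1) with positive probability when $2\sum_ie^{-\beta ph_i/4}<1$. Theorem 3.1 allows a sum of order $p^2$.

**Corollary 3.5:** Suppose that

$$\sum_{i=1}^me^{-\beta p\,h_i/64}\le\frac{\beta p^2}{16}. \tag{12}$$

Then Algorithm 1 with $\theta=1/2$ and $L=5n$ returns a solution of (1) whose rank is at most $2p$ with probability at least $1/2$.

*Proof:* We have $\mathsf EK\le\beta p^2/4$. Apply Markov's inequality and (8). ■

An equation contributes at most one to the sum in (12), while a wide interval contributes an exponentially small amount. The two kinds may be mixed freely.

**Corollary 3.6:** Given $X\succeq0$, $k$ Hermitian matrices $B_l$, $m$ matrices $A_i\succeq0$ and $0<\epsilon\le1$, let

$$p=\big\lceil\max\{6\sqrt k,\ 128\,\epsilon^{-2}\ln(2+\epsilon^4m)\}\big\rceil .$$

In expected polynomial time one can find $Y\succeq0$ of rank at most $2p$ such that

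$$B_l\bullet Y=B_l\bullet X\ \ \forall l,\qquad|A_i\bullet(Y-X)|\le\epsilon A_i\bullet X\ \ \forall i.$$

*Proof:* If $p\ge n$, return $X$. Otherwise, by (5), the sum in (12) is at most

$$k+\frac{m}{2+\epsilon^4m}\le k+\epsilon^{-4}\le\frac{p^2}{16}.$$

Repeat the algorithm of Corollary 3.5 until the rank is at most $2p$. ■

### D. Separable Problems

Suppose that $X$ and all the $A_i$ are block diagonal with the same block structure, as in multiuser beamforming [1], [5]. Let $\mathcal P$ be the map that sets the off-diagonal blocks to zero.

**Proposition 3.7:** Take $T$ block diagonal, and replace $GG^H$, $VV^H$ and $\Delta\Delta^H$ in Algorithm 1 by their images under $\mathcal P$. Then Theorem 3.1 holds with $\mathcal P(W)$ in place of $W$, and with the rank bound in (8) replaced by

$$\sum_q\big(\mathrm{Rank}(Y_q)-p\big)_+\le\frac K{\theta\beta p},$$

where the $Y_q$ are the diagonal blocks of the output.

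*Proof:* See the end of Appendix B. ■

For $p=1$, the expected number of blocks of rank greater than one is at most $\nu(1,\kappa)/(\theta\beta)$, however many blocks there are.

## IV. Application to the Problems of Section II

### A. Transmit Covariance Design

Let $X$ solve a relaxed design with $k$ equations and $M$ users having channel covariances $R_i\succeq0$. Add the total power as one more equation. Corollary 3.6 gives a design with

$$O\big(\sqrt{k}+\epsilon^{-2}\ln(2+\epsilon^4M)\big)$$

waveforms. It has the same total power, satisfies all the equations, and keeps each received power within a factor $1\pm\epsilon$. Any number of null-shaping constraints $g^HYg=0$ is also preserved, because $\mathrm{Range}(Y)\subseteq\mathrm{Range}(X)$.

### B. Trace Estimation

Let $\mathcal L$ be a real linear space of Hermitian matrices of dimension at most $\beta p^2/2$. Apply Corollary 3.3 to $X=I$ and a basis of $\mathcal L$, and write $Y=\sum_{l=1}^{2p}y_ly_l^H$. The estimate $\sum_ly_l^HBy_l$ is unbiased for every Hermitian $B$. Subtracting an element of $\mathcal L$ from $B$ does not change the error. Therefore (9) gives

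$$\mathrm{Var}\Big(\sum_ly_l^HBy_l\Big)\le\frac{32}{\beta p}\min_{A\in\mathcal L}\|B-A\|^2 .$$

The same vectors serve for all $B$, and the minimizing $A$ need not be computed.

### C. Distance-Preserving Maps

Take $q$ points and $k$ selected pairs. Corollary 3.6 gives a linear map into dimension

$$O\big(\sqrt k+\epsilon^{-2}\ln(2+\epsilon^2q)\big)$$

that preserves the selected distances exactly and all squared distances within a factor $1\pm\epsilon$.

## V. The Optimal Trade-Off Between Rank and Accuracy

Let $R(m,\epsilon)$ be the least integer $r$ with the following property. For every $N$ and all $N\times N$ matrices $X,A_1,\dots,A_m\succeq0$ over $\mathbb F$, there is $Y\succeq0$ of rank at most $r$ with

$$|A_i\bullet(Y-X)|\le\epsilon A_i\bullet X,\quad i=1,\dots,m. \tag{13}$$

The classical bounds are $O(\sqrt m)$, from (2), and $O(\epsilon^{-2}\ln(2m))$, from [7], [8].

**Theorem 5.1:**

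1) Uniformly for $m\ge1$ and $0<\epsilon\le1/4$,

$$R(m,\epsilon)=\Theta\big(\min\{\sqrt m,\ \epsilon^{-2}\ln(2+\epsilon^4m)\}\big).$$

The upper bound is attained in expected polynomial time.

2) If $m\to\infty$ and $\epsilon^4m\to0$, then

$$R(m,\epsilon)=(1+o(1))\sqrt{2m/\beta}.$$

3) If $\epsilon\to0$ and $\epsilon^4m\to\infty$, then

$$R(m,\epsilon)=\Big(\frac4\beta+o(1)\Big)\frac{\ln(\epsilon^4m)}{\epsilon^2}.$$

*Proof:* See Appendix D. ■

Thus purification is asymptotically optimal for $\epsilon\ll m^{-1/4}$. For $m^{-1/4}\ll\epsilon\ll1$, the optimal constant is that of the Gaussian tail, but $\ln m$ is replaced by $\ln(\epsilon^4m)$. For example, at $\epsilon=m^{-1/5}$ the optimal rank is asymptotically one fifth of what the Gaussian union bound requires. The lower bounds use only matrices $A_i$ of rank at most one.

## VI. Conclusion

We have shown that one walk driven by random signs can enforce a double-sided semidefinite system exactly while retaining, up to a constant factor, the convex-order guarantees of Gaussian randomization. Its rank is governed by a sum of tail bounds in place of the number of constraints. This determines the worst-case trade-off between rank and relative accuracy for positive semidefinite forms. It remains open whether the threshold $2\sqrt{k/\beta}$ in Corollary 3.3 can be lowered to $(1+\delta)\sqrt{2k/\beta}$ for large $k$, with $\kappa$ depending only on $\delta>0$.

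## Appendix

### A. Proof of Lemma 3.2

*Proof:* We complete the walk to a Gaussian matrix and apply Jensen's inequality. The comparison of signs with Gaussian variables is classical [20, Ch. 4].

Put $\sigma^2=\tau/(\beta p)$. By (11), the operator

$$\mathcal C=\sigma^2\,\mathrm{Id}-\sum_l\Delta_l\langle\Delta_l,\cdot\rangle$$

on the real space $\mathbb F^{n\times p}$ is positive semidefinite. Conditionally on all other variables, let $Z'$ be centered Gaussian with covariance $\mathcal C$. Let $Z_0$ be centered Gaussian with covariance $\sigma^2\mathrm{Id}$, so that $Z_0Z_0^H$ has the law of $\tau W_0$. The matrix $ZZ^H$ is a linear function of the real tensor $Z\otimes Z$. Hence

$$\sum_l\Delta_l\Delta_l^H+\mathsf E[Z'Z'^H\mid\xi]=\mathsf EZ_0Z_0^H=\tau I. \tag{14}$$

For scalars $g_l$ to be chosen, put $Z=\sum_lg_l\Delta_l+Z'$. Fix $H$ and write $a_l=\langle\Delta_l,H\rangle$. Integrating over $Z'$ gives

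$$\mathsf Ee^{j\langle Z,H\rangle}=e^{-\sigma^2\|H\|^2/2}\,\mathsf E\prod_le^{jg_la_l+a_l^2/2}. \tag{15}$$

*Part 1).* Take $g_l=\xi_l\rho_l$, where the $\rho_l$ are absolute values of standard normal variables, independent of each other and of the signs. Then $g_l$ is standard normal and independent of $g_1,\dots,g_{l-1}$, which determine $a_l$. Successive conditioning shows that the last expectation in (15) equals one. So $Z$ has the law of $Z_0$.

We have $\mathsf E[g_l^2\mid\xi]=1$, and $\mathsf E[g_lg_{l'}\mid\xi]=(2/\pi)\xi_l\xi_{l'}$ for $l\ne l'$. With (14), this gives

$$\mathsf E[ZZ^H-\tau I\mid\xi]=(2/\pi)D.$$

Jensen's inequality proves the claim.

*Part 2).* Take $g_l=\xi_l$. Now $\mathsf E[ZZ^H-\tau I\mid\xi]=D$, so $\mathsf E\phi(D)\le\mathsf E\phi(ZZ^H-\tau I)$.

The partial products in (15) have modulus at most $e^{\sigma^2\|H\|^2/2}$. The conditional mean of factor $l$ is $e^{a_l^2/2}\cos a_l$, which differs from one by at most $a_l^4$ when $|a_l|\le1$. Also,

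$$\sum_la_l^4\le\sigma^2\|H\|^2\max_la_l^2\to0$$

uniformly over the outcomes. By telescoping, the last expectation in (15) tends to one. Thus $Z$ converges in law to a centered Gaussian matrix with covariance $\tau_0\mathrm{Id}/(\beta p)$.

The inequality $\cosh a\le e^{a^2/2}$ gives, in the same way, $\mathsf Ee^{\langle Z,H\rangle}\le e^{\sigma^2\|H\|^2/2}$. The fourth moments of $Z$ are therefore uniformly bounded. Since $\phi$ is Lipschitz, the variables $\phi(ZZ^H-\tau I)$ are uniformly integrable. Their means converge to $\mathsf E\phi(\tau_0(W_0-I))$. ■

### B. Proofs of Theorem 3.1 and Proposition 3.7

*Proof:* The matrices $T^HAT$ and $\tilde A$ have the same nonzero eigenvalues, and $TW_0T^H$ has the law of $W$. The range condition is clear from step 3. We may therefore assume $X=I$. Steps 1–4 below hold for every $L>n$.

*Step 1: Feasibility and termination.* Step (b) keeps $S\succeq0$. By (6) and step (c), every move keeps all the constraints satisfied.

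If $A_i$ lies in the span of the active matrices, then $\langle A_iG,\Delta\rangle=0$, so $i$ cannot be selected in (c). The active matrices are thus linearly independent, which gives the bound on $K$ in (8).

The directions used in one round are orthonormal, so a round contains at most $\beta np$ moves. Step (a) is a linear system. In step (b), $t=\min\{\gamma,1/\|(S^\dagger)^{1/2}V\|_2\}$, where $S^\dagger$ is the pseudoinverse. This proves the complexity statements.

*Step 2: The rank of the remainder.* The range of $S$ never grows. If a move has $t<\gamma$, the rank of $S$ drops, since otherwise $t$ could be increased. At most $n$ rounds contain a drop. Select $L-n$ rounds without one.

Let $E$ be the final range of $S$, let $s=\dim E$, and let $P_E$ be the orthogonal projector onto $E$. During a selected round, $S$ has a fixed range $F\supseteq E$ and every move has length $\gamma$. The set $\mathcal U$ is orthonormal in

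$$\mathcal F=\{V:\mathrm{Range}(V)\subseteq F\}.$$

At the end of the round, the orthogonal complement of $\mathcal U$ in $\mathcal F$ contains no nonzero solution of the at most $K$ equations $\langle A_iG,V\rangle=0$, $i\in\mathcal A$. This complement therefore has dimension at most $K$.

The map $V\mapsto P_EV$ is an orthogonal projector on $\mathcal F$ with trace $\beta ps$. Computing the trace in an orthonormal basis that extends $\mathcal U$ gives

$$\sum_{V\in\mathcal U}\|P_EV\|^2\ge\beta ps-K.$$

Let $\Delta_1,\Delta_2,\dots$ be all the moves. The final $S$ equals $I-\sum_l\Delta_l\Delta_l^H$, so

$$0\le\mathrm{tr}(P_ES)\le s-(L-n)\gamma^2(\beta ps-K)=s-\frac{s-K/(\beta p)}{1-\theta}.$$

Hence $s\le K/(\theta\beta p)$. Since $G$ has $p$ columns, (8) follows.

*Step 3: Comparison with Gaussian randomization.* Pad the sequence of moves with zeros to length $\beta npL$. Each $\Delta_l$ is determined by the earlier signs. Summing (6) gives

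$$Y-I=\sum_{l\ne l'}\xi_l\xi_{l'}\Delta_l\Delta_{l'}^H.$$

Bessel's inequality in each round gives $\sum_l\langle\Delta_l,H\rangle^2\le L\gamma^2\|H\|^2$. So (11) holds with

$$\tau=\frac{L}{(L-n)(1-\theta)}. \tag{16}$$

For $L=5n$ we have $\pi\tau/2=5\pi/(8(1-\theta))\le\kappa$. Lemma 3.2 now proves (9).

*Step 4: The probability of activation.* Fix $i$ and define an auxiliary walk. It follows the algorithm until $i$ is about to enter $\mathcal A$. At that moment it makes the proposed move with a fresh sign and stops. If $i$ never enters $\mathcal A$, it follows the algorithm to the end. Call its final matrix $Y^{(i)}$.

The extra direction is orthogonal to the earlier ones in its round. Thus the auxiliary walk also satisfies (11) with the value (16), and $Y^{(i)}-I$ has the form $D$ of Lemma 3.2. On the event that $i$ becomes active, at least one of the two final signs violates constraint $i$. Therefore

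$$\mathsf{Prob}\{i\in\mathcal A\}\le2\,\mathsf{Prob}\{|A_i\bullet(Y^{(i)}-I)|>w_i\}. \tag{17}$$

*Step 5: Tail bounds.* Let $\tilde A\ne0$, $0<w<\infty$ and $\kappa\ge1$. We construct a nonnegative convex Lipschitz function $\phi$ with $\phi(y)\ge1$ for $|y|\ge w$ and

$$\mathsf E\phi\big(\kappa A\bullet(W-X)\big)\le2\exp\Big(-\frac{\beta p\,h(A,w)}{4\kappa^2}\Big). \tag{18}$$

The variable $A\bullet(W-X)$ has the law of $\sum_a\lambda_a(\chi_a/(\beta p)-1)$. Here the $\lambda_a$ are the eigenvalues of $\tilde A$, and the $\chi_a$ are independent chi-square variables with $\beta p$ degrees of freedom. For $|x|<1$ we have $-\ln(1-x)-x\le x^2/(2(1-|x|))$. It follows that

$$\ln\mathsf Ee^{uA\bullet(W-X)}\le\frac{u^2\|\tilde A\|^2}{\beta p-2|u|\,\|\tilde A\|_2}\qquad\text{for }2|u|\,\|\tilde A\|_2<\beta p.$$

Put $v=w/\kappa$ and $u=\beta pv/(2\|\tilde A\|^2+2v\|\tilde A\|_2)$. The right side then equals $uv/2$. Take

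$$\phi(y)=\big(1+u(y/\kappa-v)\big)_++\big(1-u(y/\kappa+v)\big)_+.$$

Since $(1+x)_+\le e^x$, the left side of (18) is at most $2e^{-uv/2}=2e^{-\beta ph(A,v)/4}$. The inequality $h(A,v)\ge h(A,w)/\kappa^2$ proves (18).

Now (9) and (18) give (10), the case $\tilde B=0$ being trivial. For $0<h_i<\infty$, apply Lemma 3.2 to the auxiliary walk and use (17) and (18). This bounds $\mathsf{Prob}\{i\in\mathcal A\}$ by the $i$th term of (7). If $h_i=0$ that bound is trivial, and if $h_i=\infty$ the constraint never becomes active. Summation over $i$ proves part 3).

*The separable case.* With the changes in Proposition 3.7, $S$ and $P_E$ are block diagonal. The condition $\mathrm{Range}(V)\subseteq\mathrm{Range}(S)$ implies the same inclusion for $\mathcal P(VV^H)$. Also, $A_i\bullet\mathcal P(M)=A_i\bullet M$ and $\mathrm{tr}(P_E\mathcal P(\Delta\Delta^H))=\|P_E\Delta\|^2$. Steps 1 and 2 therefore apply, with $t$ computed block by block. They bound the sum of the ranks of the blocks of $S$. In Steps 3 and 4 the error is $\mathcal P(D)$, and $\mathcal P$ preserves the convex order. Finally, (10) follows by applying (18) to $\mathcal P(B)$, because $\mathcal P$ increases neither norm in (4). ■

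### C. Proof of Theorem 3.4

*Proof:* Let $L\to\infty$ in Algorithm 1. Then $\gamma\to0$, and the value (16) tends to $\kappa_0$.

By part 1) of Lemma 3.2, the outputs have uniformly bounded second moments. A subsequence converges in law to some $Y$. The solutions of (1) that obey the stated rank bound form a closed set, so $Y$ lies in this set almost surely.

Uniform integrability and part 2) of Lemma 3.2 give $\mathsf E\phi(Y-X)\le\mathsf E\phi(\kappa_0(W-X))$ for convex Lipschitz $\phi$. Every real-valued convex function is an increasing limit of such functions. Monotone convergence proves part 1).

Next apply part 2) of Lemma 3.2 to the auxiliary walks, and use (17) and (18) with $\kappa_0$. This gives $\limsup\mathsf EK\le\nu$, where $\nu=\nu(p,\kappa_0)$. For large $L$ we thus have $\mathsf EK<\lfloor\nu\rfloor+1$. Since $K$ is an integer, some outcome has $K\le\nu$, and (8) proves part 2). ■

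### D. Proof of Theorem 5.1

*Proof:* All lower bounds use $X=I$. We use the fact that a Hermitian $Y$ satisfies

$$\mathrm{Rank}(Y)\ge N-\|Y-I\|^2. \tag{19}$$

*Part 1).* The upper bound follows from (2) and Corollary 3.6.

For the lower bound, take positive integers $Q\le1/(8\epsilon^2)$ and $b$. Split $N=Qb$ coordinates into $Q$ blocks of size $b$. In each block choose a $1/2$-net of the unit sphere with at most $5^{\beta b}$ points. For each coordinate vector $e_l$ and each net point $v$, use the two matrices $(e_l\pm v)(e_l\pm v)^H$. Their total number is at most $2Q^2b\,25^b\le Q^2100^b$.

Subtracting the two corresponding inequalities (13) gives $|\Re\,v^H(Y-I)e_l|\le\epsilon$. Hence each block of each column of $Y-I$ has norm at most $2\epsilon$, and $\|Y-I\|^2\le4\epsilon^2QN\le N/2$. By (19),

$$R(m,\epsilon)\ge Qb/2\qquad\text{whenever }Q^2100^b\le m.$$

Let $Q_0=\lfloor1/(8\epsilon^2)\rfloor\ge1/(16\epsilon^2)$. There are three cases.

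- If $m\ge100Q_0^2$, take $Q=Q_0$ and $b=\lfloor\log_{100}(m/Q_0^2)\rfloor$. Here $m/Q_0^2\ge\max\{100,64\epsilon^4m\}\ge2+\epsilon^4m$, so $R$ is at least a constant times $\epsilon^{-2}\ln(2+\epsilon^4m)$.
- If $100\le m<100Q_0^2$, take $b=1$ and $Q=\lfloor\sqrt m/10\rfloor$. Then $R\ge\sqrt m/40$.
- If $m<100$, use $R\ge1$.

*Part 2).* The upper bound is (2). For the lower bound, let $N$ be the largest integer with $d(N)\le m$. Use the $d(N)$ matrices $uu^H$, where $u$ runs over the vectors $e_l$ and $e_l+e_{l'}$, and also $e_l+je_{l'}$ in the complex case, with $l<l'$.

By (13), the real and imaginary parts of all entries of $Y-I$ are at most $2\epsilon$ in absolute value. So (19) gives rank at least $N-8\epsilon^2N^2$. This is $(1-o(1))\sqrt{2m/\beta}$, because $\epsilon^2N\to0$.

*Part 3), upper bound.* Put $\Lambda=\ln(\epsilon^4m)\to\infty$. Fix $\theta\in(0,1)$ and take

$$p=\Big\lceil\frac{4(1+\epsilon)\Lambda}{\beta(1-\theta)^2\epsilon^2}\Big\rceil.$$

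By (5), $\nu(p,\kappa_0)\le4me^{-\Lambda}=4\epsilon^{-4}$. Theorem 3.4 gives

$$R(m,\epsilon)\le p+\frac1{\theta\Lambda\epsilon^2}=(1+o(1))p.$$

Now let $\theta\to0$.

*Part 3), lower bound.* We use two standard results.

- *Moderate deviations* [21, Th. 3.7.1]. Let $\rho$ be a chi-square variable with $f$ degrees of freedom, divided by $f$. If $\delta\to0$ and $f\delta^2\to\infty$, then both $\mathsf{Prob}\{\rho>1+\delta\}$ and $\mathsf{Prob}\{\rho<1-\delta\}$ equal $\exp(-(1+o(1))f\delta^2/4)$.
- *The net theorem* [22], [23]. For a probability measure on $\mathbb R^d$ and $\alpha\in(0,1/2]$, there are $O(d\alpha^{-1}\ln(1/\alpha))$ points of its support that meet every open half-space of measure at least $\alpha$.

Fix $\eta\in(0,1)$, and put

$$\delta=(1+\eta)\epsilon,\qquad r=\Big\lfloor\frac{4(1-\eta)\Lambda}{\beta\delta^2}\Big\rfloor,\qquad N=\Big\lceil\frac{32\Lambda}{\eta^2\epsilon^2}\Big\rceil.$$

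Let $g$ be a standard Gaussian vector in $\mathbb F^N$, and let $Y\succeq0$ have rank at most $r$. We condition on a direction, as in [24]. Let $P$ project onto an $r$-dimensional space containing the range of $Y$. Then $g^HYg/N=\rho\,\omega$, where $\rho=\|Pg\|^2/r$ and $\omega\ge0$ depends only on the direction of $Pg$. The variables $\rho$ and $\omega$ are independent.

If $\omega\ge1$, the event $\rho>1+\delta$ puts $\rho\omega$ outside $[1-\delta,1+\delta]$. If $\omega\le1$, the event $\rho<1-\delta$ does so. Hence, uniformly in $Y$,

$$\mathsf{Prob}\{|g^HYg/N-1|>\delta\}\ge e^{-(1-\eta+o(1))\Lambda}.$$

The chi-square case of (18) gives

$$\mathsf{Prob}\big\{\big|\|g\|^2/N-1\big|>\eta\epsilon/2\big\}\le2e^{-\beta N\eta^2\epsilon^2/32}\le2e^{-\Lambda}.$$

Outside this last event, the inequality $|g^H(Y-I)g|\le\epsilon\|g\|^2$ implies $|g^HYg/N-1|\le\delta$. Therefore, eventually and for all such $Y$,

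$$\mathsf{Prob}\{|g^H(Y-I)g|>\epsilon\|g\|^2\}\ge2\alpha,\qquad\alpha:=e^{-(1-\eta/2)\Lambda}.$$

This event is a union of two open half-spaces in the variable $gg^H$, which lies in a real space of dimension at most $N^2$. One of the two has measure at least $\alpha$. The net theorem supplies matrices $A_i=g_ig_i^H$ for which every $Y\succeq0$ of rank at most $r$ violates (13). Their number is

$$O(N^2\alpha^{-1}\Lambda)=m\cdot O(\eta^{-4}\Lambda^3e^{-\eta\Lambda/2}),$$

which is eventually at most $m$. Thus $R(m,\epsilon)>r$. Letting $\eta\to0$ completes the proof. ■
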